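# Weak Side Information Makes Loopy Belief Propagation Bayes-Optimal for Ferromagnetic Priors on Locally Tree-like Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Active learning for networked data spends a labeling budget so that loopy belief propagation (LBP) classifies the remaining nodes well. We ask how much label information LBP needs before it matches exact Bayesian inference.

We consider binary labels drawn from a known ferromagnetic Ising prior on a uniformly sparse, locally tree-like network. The biases share one sign, and the nonzero parameters are bounded away from zero and infinity. We prove that any fixed positive amount of information per node suffices, such as an arbitrarily small fraction of random labels or very noisy attributes. A constant number of LBP rounds, started from uniform messages, then approximates the exact posterior marginals to any prescribed average accuracy as the network grows. This holds at every temperature, although the posterior has fields of both signs.

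The proof bounds LBP from below by a deterministic non-progressive diffusion. We also show that if the prior has biases of both signs, LBP can fail under every choice of a small constant fraction of labels.

**Keywords:** Active learning, Belief propagation, Non-progressive model, Ising model

## 1. INTRODUCTION

Labels in a network are expensive, and neighbors tend to share them. A common approach is to model the labels by a factor graph, query a batch of nodes, and infer the rest by LBP. Yang, Tang, Xu and Xing [21] describe this inference as a contest between label information and statistical bias. They model the contest by a non-progressive diffusion and choose the queries so that the labels win. Their guarantees concern the diffusion, whose link to LBP is an analogy. We study the following question about LBP itself.

*Definition 1.* **Bayes-Optimal Classification of Networked Data.** Let each node $v$ of an $n$-node network have a hidden label $y_v\in\{\pm1\}$ and an observation $x_v$. Let $m_v=\mathbb E[y_v\mid \mathbf x]$, and let $\hat m_v^R$ be the estimate of $m_v$ after $R$ rounds of LBP. We call LBP *Bayes-optimal* on a sequence of networks if

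$$\lim_{R\to\infty}\limsup_{n\to\infty}\frac1n\sum_v\mathbb E\,|\hat m^R_v-m_v|=0.$$

The absence of short cycles does not settle this question. When links are strong, the whole network orders, and its distant parts continue to influence $v$. LBP starts as though they were absent. The usual remedy is a correlation inequality that requires all fields to have one sign, and observations of the two classes violate that requirement.

This paper makes three contributions.

- We prove that LBP is Bayes-optimal for ferromagnetic priors with bounded parameters and same-sign biases, on all uniformly sparse, locally tree-like networks, whenever each observation carries a fixed positive amount of information (Theorem 1). In this setting, adding a small random sample to any batch lets LBP match the best possible classifier for that batch (Corollary 1).
- On a tree with a nonnegative boundary condition, we bound the mean output of LBP by a deterministic diffusion that converges geometrically (Theorem 2 and Lemma 2). This comparison is the main new idea.
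- We show that the sign condition cannot be dropped, even when queries are chosen adaptively (Theorem 3).

**Organization.** Section 2 gives the model and the main theorem. Section 3 relates LBP to the diffusion. Section 4 completes the proof. Section 5 treats mixed biases. Section 6 reviews related work, and Section 7 concludes.

## 2. MODEL

### 2.1 Factor Graph Model

The labels on a graph $G=(V,E)$ have the prior

$$\mu(\mathbf y)\propto\exp\Big\{\sum_{uv\in E}J_{uv}y_uy_v+\sum_{v}b_vy_v\Big\}.$$

Given $\mathbf y$, the observations are independent, and $x_v$ has law $Q_v^{+}$ or $Q_v^{-}$ according to $y_v$. An observation may contain attributes, the label itself, or both. Its *evidence* is

$$\lambda_v=\tfrac12\log\frac{dQ_v^+}{dQ_v^-}(x_v)\in[-\infty,\infty].$$

**Loopy Belief Propagation.** Put $\theta_{uv}=\tanh J_{uv}$ and $f_{uv}(h)=\operatorname{artanh}(\theta_{uv}\tanh h)$. Starting from $a^0=0$, LBP computes

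$$a^{k+1}_{u\to v}=f_{uv}\Big(b_u+\lambda_u+\sum_{z\in NB(u)\setminus v}a^k_{z\to u}\Big),\qquad \hat m^R_v=\tanh\Big(b_v+\lambda_v+\sum_{z\in NB(v)}a^R_{z\to v}\Big),$$

where $NB(u)$ is the set of neighbors of $u$. This takes $O(R(n+|E|))$ arithmetic operations.

Let $B_R(v)$ be the subgraph induced by the nodes within distance $R$ of $v$. If it is a tree, then $\hat m_v^R$ is the posterior mean of $y_v$ in the model obtained by deleting everything outside it.

### 2.2 Main Result

We consider sequences of models with $n\to\infty$ under the following conditions.

- **(C1) Homophily.** For a constant $K\ge1$, every $J_{uv}$ lies in $[1/K,K]$ and every $b_v$ lies in $\{0\}\cup[1/K,K]$.
- **(C2) Uniform sparsity.** The degrees satisfy $\sup_n\frac1n\sum_v d(v)\mathbf 1\{d(v)>D\}\to0$ as $D\to\infty$.
- **(C3) Tree-likeness.** For every $r$, the ball $B_r(v)$ is a tree for all but $o(n)$ nodes.
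- **(C4) Side information.** For a constant $\tau>0$, every node has $\|Q_v^+-Q_v^-\|_{TV}\ge\tau$.

No regularity, expansion or weak coupling is assumed. Querying each node independently with probability $p$ gives (C4) with $\tau=p$.

*Theorem 1.* **Bayes-Optimality.** Assume (C1)–(C3). There are a constant $c=c(K)>0$ and a function $\omega(R)\to0$, both independent of the observation laws, such that under (C4), for every $R\ge1$,

$$\limsup_{n\to\infty}\frac1n\sum_v\mathbb E\,|\hat m^R_v-m_v|\le\omega(R)+2e^{-c\tau^2R}.$$

If all degrees are at most $\Delta$, then $\omega(R)\le CR^{-c'}$, where $C,c'>0$ depend only on $K$ and $\Delta$.

Exchanging the two classes at any set of nodes preserves (C4). The theorem therefore also covers nonpositive biases, and every signed network that such an exchange turns into one satisfying (C1).

COROLLARY 1. *Assume (C1)–(C3), with arbitrary attributes or none. Let $S$ be any batch chosen from the network and its parameters. Query $S$, and query each other node independently with probability $p>0$. The expected accuracy of $\operatorname{sign}\hat m^R$ is at least that of every classifier using the attributes and the labels of $S$, minus $\omega(R)+2e^{-cp^2R}+o(1)$.*

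PROOF. The classifier $\operatorname{sign} m$ is optimal given all the observations, which include the attributes and the labels of $S$. Replacing it by $\operatorname{sign}\hat m^R$ lowers the expected accuracy at $v$ by at most $\mathbb E|\hat m^R_v-m_v|$. Apply Theorem 1 with $\tau=p$. □

## 3. ALGORITHMS

### 3.1 Reduction

We first replace the global posterior by a local quantity. Let $X_v$ be the conditional mean of $y_v$ given all observations and all labels outside $B_R(v)$. By the Markov property, it depends only on the evidence in $B_R(v)$ and the labels at distance $R+1$. Hence

$$\Phi_v(\mathbf y)=\mathbb E\big[\,|X_v-\hat m^R_v|\;\big|\;\mathbf y\big]\in[0,2]$$

depends only on the labels in $B_{R+1}(v)$.

LEMMA 1. $\mathbb E|\hat m^R_v-m_v|\le\mathbb E_\mu\Phi_v$.

PROOF. We have $m_v=\mathbb E[X_v\mid\mathbf x]$, and $\hat m_v^R$ is a function of $\mathbf x$. Apply Jensen's inequality. □

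### 3.2 The Diffusion

Let $T$ be a tree with root $o$, height at most $R$, and parameters as in (C1). A *positive phase* on $T$ is the Ising measure with biases $b_v+b'_v$, where $b'_v\ge0$ is finite and vanishes unless $v$ has depth $R$. The extra biases represent the rest of the network. LBP does not know them.

Write $s\oplus t=(s+t)/(1+st)$, so that $\tanh a\oplus\tanh a'=\tanh(a+a')$. The following process is used only in the analysis.

> **Algorithm 1: Label Diffusion**
>
> For each node $v$, from the leaves to the root, with $z$ ranging over the children of $v$:
>
> 1. $t_v\leftarrow\tanh(b_v+b'_v)\oplus\bigoplus_z\theta_{zv}t_z$
> 2. $s^0_v\leftarrow\tanh b_v\oplus\bigoplus_z\theta_{zv}s_z$
> 3. $\alpha_v\leftarrow\frac14\tau e^{-2K}(t_v-s^0_v)$
> 4. $\eta_v\leftarrow\dfrac{\alpha_v(q_v^+-q_v^-)}{2+\alpha_v(q_v^++q_v^-)}$, where $q_v^\pm=Q_v^\pm(\lambda_v>0)$
> 5. $s_v\leftarrow s^0_v\oplus\eta_v$

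Here $t_v$ is the mean of $y_v$ in the positive phase on the subtree of $v$. The activation $s_v$ is recomputed from the neighbors, as in a non-progressive diffusion, and the side information then pushes it toward $t_v$.

By (C4), $q_v^+-q_v^-\ge\tau$, so $\alpha_v\tau/4\le\eta_v\le\alpha_v/2$. Also $(1-s^0_v)\eta_v\le s_v-s^0_v\le\eta_v$. Induction gives $0\le s_v^0\le s_v\le t_v$ and

$$s_v-s^0_v\ge\tfrac1{16}\tau^2e^{-2K}(1-s^0_v)(t_v-s^0_v).\tag{1}$$

*Theorem 2.* **Comparison.** If the labels on $T$ follow a positive phase and the observations satisfy (C4), then $\mathbb E\,\hat m^R_o\ge s_o$.

PROOF. We construct a law $P'$ under which LBP is exact and whose evidence is dominated by the true evidence.

*Step 1: reweighting.* Take the joint law of $(\mathbf y,\mathbf x)$ on $T$ with $b'=0$. Multiply it by

$$\prod_v\psi_v(x_v),\qquad\psi_v=1+\alpha_v\mathbf 1\{\lambda_v>0\},$$

and normalize to obtain $P'$. The factor depends only on $\mathbf x$, so the posterior is unchanged. Thus $\mathbb E'\hat m_o^R=\mathbb E'y_o$.

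Integrating out $x_v$ leaves a factor proportional to $1+\eta_vy_v$. Under $P'$ the labels therefore form an Ising model with subtree means $s_v$. In particular, $\mathbb E'\hat m^R_o=s_o$.

*Step 2: one node.* Both laws can be generated from the root downward. Fix $v$ and the label $\sigma$ of its parent. Let $J$ be their coupling, with $J=0$ at the root. For $t\in[0,1)$, let $P_t$ be the law of $(y_v,\lambda_v)$ in which $y_v=+1$ has probability

$$\pi(t)=\tfrac12\big(1+\tanh(\operatorname{artanh}t+J\sigma)\big)$$

and the observation follows $Q_v^\pm$. The true transition law is $P_{t_v}$. The transition law of $P'$ is $P_{s^0_v}$ reweighted by $\psi_v$.

We claim that the first stochastically dominates the second. Let $U$ be an increasing event in $(y_v,\lambda_v)$. Let $u=P_{s_v^0}(U)$, and let $u_\pm$ be the probability of $U$ given $y_v=\pm1$ before reweighting. Since $1\le\psi_v\le1+\alpha_v$, reweighting raises $u$ by at most $\alpha_vu(1-u)$.

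Put $I=\{\lambda:(-1,\lambda)\in U\}$ and $A=\{\lambda>0\}$. Both are upper intervals, and $u_-=Q^-(I)$ while $u_+\ge Q^+(I)$. The likelihood ratio increases with $\lambda$, and $Q^+(A)-Q^-(A)\ge\tau$. Consequently:

- if $I\subseteq A$, then $Q^+(I)\ge(1+\tau)Q^-(I)$;
- if $I\supseteq A$, then $Q^+(I^c)\le(1-\tau)Q^-(I^c)$.

In both cases $u_+-u_-\ge\tau\min(u_-,1-u_-)$. Since $u\in[u_-,u_+]$, the right side is at least $\tau\min(u,1-u)-(u_+-u_-)$. Hence $u_+-u_-\ge\frac\tau2u(1-u)$.

The bound $\cosh(h+J\sigma)\le e^K\cosh h$ gives $\pi(t_v)-\pi(s^0_v)\ge\frac12e^{-2K}(t_v-s_v^0)$. Therefore

$$P_{t_v}(U)-u=\big(\pi(t_v)-\pi(s^0_v)\big)(u_+-u_-)\ge\alpha_vu(1-u),$$

which proves the claim.

*Step 3: the whole tree.* The true transition law increases with $\sigma$, because $u_+\ge u_-$. Applying Strassen's theorem [18] from the root downward couples the two laws so that every true $\lambda_v$ is at least its counterpart under $P'$. The output $\hat m_o^R$ increases with every $\lambda_v$. Thus $\mathbb E\hat m^R_o\ge\mathbb E'\hat m^R_o=s_o$. □

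## 4. THEORETICAL ANALYSIS

### 4.1 Convergence

Put $\theta_*=\tanh K$.

LEMMA 2. ***Convergence.*** *There is $c=c(K)>0$ such that $t_o-s_o\le e^{-c\tau^2R}$.*

PROOF. Choose $t_*\in[4/5,1)$ so that $a\cosh^2K/\cosh^2a\le1/5$ whenever $\tanh a\ge t_*$. Set $c=e^{-2K}(1-t_*)/16$ and $\delta_k=(1-c\tau^2)^{R+1-k}$. We show by downward induction on $k$ that $t_v-s_v\le\delta_kt_v$ at depth $k$.

Let $\delta=\delta_{k+1}$. First, $t_v-s_v^0\le\delta t_v$. At depth $R$ this holds because $\delta=1$. At other depths it follows from the inequality $(rs)\oplus(rt)\ge r(s\oplus t)$ for $r,s,t\in[0,1]$.

If $s^0_v\le t_*$, then (1) completes the step. Otherwise it suffices to show $t_v-s_v^0\le2\delta/5$, since this is at most $\delta t_v/2$. For $\delta\ge1/2$ it follows from $t_v-s^0_v\le1/5$.

For $\delta<1/2$, the node has depth less than $R$. Let $u_i\le\theta_*$ and $u'_i$ be corresponding terms in lines 1 and 2 of Algorithm 1. Then $u_i-u'_i\le2\delta u'_i$. With $a=\operatorname{artanh}s^0_v\ge\sum_iu'_i$, we obtain

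$$\operatorname{artanh}t_v-a\le2\delta a\cosh^2K.$$

Hence $t_v-s^0_v\le2\delta a\cosh^2K/\cosh^2a\le2\delta/5$. □

### 4.2 Local Phases

It remains to show that, near a typical node, the prior resembles a positive phase or its mirror image. We use three classical facts about ferromagnetic Ising models, writing $\langle\cdot\rangle$ for expectations.

- **FKG [5].** Raising a bias stochastically increases the labels.
- **Griffiths [12].** With nonnegative biases, $\langle y_u\rangle$ and $\langle y_uy_v\rangle$ are nonnegative and increase with every parameter.
- **GHS [8].** With nonnegative biases, $\operatorname{Cov}(y_u,y_v)$ decreases in every bias. Thus $\langle y_u\rangle$ is concave along nonnegative directions of the biases.

The next lemma follows an argument of Dembo and Montanari [3].

LEMMA 3. *Suppose all biases are at least $\varepsilon>0$. Fixing to $+1$ a set of nodes at distance at least $r\ge1$ from $u$ raises $\langle y_u\rangle$ by at most $1/(\varepsilon r)$. If the set is also that far from $v$, it raises $\langle y_uy_v\rangle$ by at most $2/(\varepsilon r)$.*

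PROOF. For each $k\le r$, the increase in $\langle y_u\rangle$ is at most that caused by fixing the sphere of radius $k$ around $u$. Fix its nodes one at a time. Fixing $z$ adds $\operatorname{Cov}(y_u,y_z)/(1+\langle y_z\rangle)$ in the current model. By GHS, this is at most the original covariance.

Summing over $k$, the increase is at most $\frac1r\sum_z\operatorname{Cov}(y_u,y_z)$. This sum is the derivative of $\langle y_u\rangle$ in a uniform bias, so concavity bounds it by $1/\varepsilon$. The second claim follows from FKG, because $y_u+y_v-y_uy_v$ is increasing. □

From now on, $C$ denotes constants depending only on $K$ and $\sup_n|E|/n$. By (C2), a small set of nodes has small total degree. Iterating this gives:

**(N)** For all $\ell$ and $\gamma>0$ there is $\zeta>0$ such that at most $\gamma n$ nodes lie within distance $\ell$ of any set of at most $\zeta n$ nodes.

Consider the prior with couplings $\beta J$ and biases $b+\varepsilon$, for $\beta\in[\frac12,1]$ and $\varepsilon\in(0,\frac12]$. Its LBP equations, without observations, are

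$$t_{u\to v}=\tanh(b_u+\varepsilon)\oplus\bigoplus_{z\in NB(u)\setminus v}\theta_{zu}t_{z\to u},\qquad\theta_{zu}=\tanh(\beta J_{zu}).\tag{2}$$

For $e=uv$, put $p_e(\beta,\varepsilon)=t_{u\to v}t_{v\to u}$. Let $L_u(\varepsilon)$ be the right side of (2) at $\beta=1$ with all neighbors of $u$ included.

LEMMA 4. *Equation (2) has a unique nonnegative solution. It is smooth in $(\beta,\varepsilon)$ and increasing in $\varepsilon$. With values at $\varepsilon=0$ defined as limits:*

*(a) $|\partial_\beta p_e|\le2/\varepsilon$.*

*(b) $\sum_e\big(p_e(\beta,\varepsilon)-p_e(\beta,0)\big)\le C\varepsilon^{1/3}n$.*

*(c) The quantity $\xi(\varepsilon)=\sup_n\frac1n\sum_v\big(L_v(\varepsilon)-L_v(0)\big)$ tends to $0$ with $\varepsilon$. For degrees at most $\Delta$, it is at most $C'\varepsilon^{c''}$, where $C',c''>0$ depend only on $K$ and $\Delta$.*

The proof is in the appendix.

A *link* $f$ is either an edge $uv$, with $y_f=y_uy_v$, or a node $v$ having $b_v>0$, with $y_f=y_v$. Let $\langle\cdot\rangle_\varepsilon$ refer to the prior with couplings $J$ and biases $b+\varepsilon$.

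LEMMA 5. *For fixed $\varepsilon\in(0,\frac12]$, we have $\sum_f\big(\langle y_f\rangle_\varepsilon-\langle y_f\rangle_0\big)\le C\varepsilon^{1/3}n+o(n)$.*

PROOF. Every term is nonnegative by Griffiths' inequality.

For node links, concavity gives $\sum_vb_v\operatorname{Cov}(y_v,y_z)\le1$ for each $z$. Hence $\partial_\varepsilon\sum_vb_v\langle y_v\rangle_\varepsilon\le n$, and these links contribute at most $K\varepsilon n$.

For edges, let $Z(\beta,\varepsilon)$ be the partition function, and set

$$\mathcal E=\partial_\beta\log Z=\sum_{uv}J_{uv}\langle y_uy_v\rangle,\qquad\hat{\mathcal E}=\sum_eJ_e\,(\theta_e\oplus p_e).$$

Suppose $e=uv$ and $B_r(u)$ is a tree. Then $\theta_e\oplus p_e$ is the edge correlation on this ball with some nonnegative extra biases at depth $r$. Both it and the true correlation lie between the values for the isolated ball and for the ball with depth $r$ fixed to $+1$. By Lemma 3, these differ by at most $2/(\varepsilon(r-1))$. Conditions (C2) and (C3) now give $\mathcal E=\hat{\mathcal E}+o(n)$ for each fixed positive $\varepsilon$.

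The function $\log Z$ is convex in $\beta$ and $n$-Lipschitz in $\varepsilon$. Comparing difference quotients on $[1-\varepsilon^2,1]$ gives

$$\mathcal E(1,0)\ge\mathcal E(1-\varepsilon^2,\varepsilon^3)-2\varepsilon n.$$

The operation $\oplus$ is 1-Lipschitz in each argument on $[0,1]$. Parts (b) and (a) of Lemma 4 therefore give

$$\hat{\mathcal E}(1-\varepsilon^2,\varepsilon^3)\ge\hat{\mathcal E}(1-\varepsilon^2,\varepsilon)-C\varepsilon^{1/3}n\ge\hat{\mathcal E}(1,\varepsilon)-C\varepsilon n-C\varepsilon^{1/3}n.$$

Thus $\mathcal E(1,\varepsilon)-\mathcal E(1,0)\le C\varepsilon^{1/3}n+o(n)$. Since $J_e\ge1/K$, the lemma follows. □

Let $\mu^{v,r}$ be the prior conditioned on all labels at distance at least $r$ from $v$ being $+1$.

LEMMA 6. *Fix $R$ and $\gamma>0$. There is $r\ge R+2$ such that, for large $n$, all but $\gamma n$ nodes $v$ have the following properties. The ball $B_r(v)$ is a tree. The laws of $(y_f)$ under $\mu$ and $\mu^{v,r}$, where $f$ ranges over the links in $B_{R+1}(v)$, are within total variation distance $\gamma$.*

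PROOF. By (C2) and (N), there is $D$ such that $B_{R+1}(v)$ has at most $D$ links for all but $\gamma n/3$ nodes. Consider such a node.

Given $\mathbf y$, open each link with $y_f=1$ independently, with probability $o_f=1-e^{-2J_f}$, where $J_f=b_v$ for a node link. The open links follow the random-cluster model, with biases represented by edges to an extra vertex. This model is stochastically increasing in its couplings [9]. Its law under $\mu^{v,r}$ therefore dominates its law under $\mu$.

A set $F$ of links is entirely open with probability $\prod_{f\in F}o_f\cdot\Pr(y_f=1\text{ for all }f\in F)$. A monotone coupling and a union bound give

$$0\le\mu^{v,r}(y_F\equiv1)-\mu(y_F\equiv1)\le\frac{\sum_{f\in F}\big(\mu^{v,r}(y_f)-\mu(y_f)\big)}{\prod_{f\in F}o_f}.$$

By inclusion–exclusion, there is $\zeta=\zeta(D,K,\gamma)>0$ such that it suffices to have $\mu^{v,r}(y_f)-\mu(y_f)\le2\zeta$ for every link in the ball. Griffiths' inequality and Lemma 3 give

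$$\mu^{v,r}(y_f)-\mu(y_f)\le\big(\langle y_f\rangle_\varepsilon-\langle y_f\rangle_0\big)+\frac{2}{\varepsilon(r-R-1)}.$$

By Lemma 5, Markov's inequality and (N), we can fix $\varepsilon$ so that, for large $n$, at most $\gamma n/3$ balls contain a link whose first term exceeds $\zeta$. Then choose $r$ so that the second term is at most $\zeta$, and apply (C3). □

### 4.3 Correctness

PROOF OF THEOREM 1. Fix $R$ and $\gamma$. Take $r$ from Lemma 6, and let $v$ be a node satisfying its conclusions. Write $\nu=\mu^{v,r}$, and let $M_k$ be the mean of $y_v$ under $\mu^{v,k}$.

*Step 1: the error under $\nu$.* The restriction of $\nu$ to $B_R(v)$ is a positive phase with $t_o=M_r$. Theorem 2 and Lemma 2 give

$$\mathbb E_\nu\hat m^R_v\ge M_r-e^{-c\tau^2R}.$$

The measures $\nu$ and $\mu$ have the same conditional law in $B_R(v)$ given the labels outside it, so $\mathbb E_\nu X_v=M_r$.

Let $Y_v$ be the value of $X_v$ when all labels at distance $R+1$ are set to $+1$. Then $Y_v\ge X_v$ and $Y_v\ge\hat m_v^R$. Moreover, $Y_v$ increases with the evidence, and the evidence is stochastically increasing in the labels. By FKG,

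$$\mathbb E_\nu Y_v\le\mathbb E_{\mu^{v,R+1}}Y_v=M_{R+1}.$$

Since $|X_v-\hat m_v^R|\le(Y_v-X_v)+(Y_v-\hat m^R_v)$, we obtain

$$\mathbb E_\nu\Phi_v\le2(M_{R+1}-M_r)+e^{-c\tau^2R}.\tag{3}$$

*Step 2: transfer to $\mu$.* If $B_{R+1}(v)$ contains a biased node, its link values determine all its labels. Lemma 6 then applies to $\Phi_v$.

Otherwise the link values determine the labels up to a global sign, and Lemma 6 applies to $\Phi_v(\mathbf y)+\Phi_v(-\mathbf y)$. In this case $\Phi_v(-\mathbf y)$ is the function $\Phi_v$ for the model with $Q^+$ and $Q^-$ exchanged, so it also satisfies (3). In both cases,

$$\mathbb E_\mu\Phi_v\le4(M_{R+1}-M_r)+2e^{-c\tau^2R}+4\gamma.$$

*Step 3: averaging.* On any tree ball around $v$, the number $L_v(\varepsilon)$ is the root mean for biases $b+\varepsilon$ and some nonnegative extra biases on the boundary. Hence $M_r\ge L_v(0)$. Lemma 3, applied to the isolated ball $B_{R+1}(v)$ with biases $b+\varepsilon$, gives $M_{R+1}\le L_v(\varepsilon)+1/(\varepsilon R)$.

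Average over $v$, bounding $\Phi_v$ by 2 at the exceptional nodes. Apply Lemma 1, let $n\to\infty$, and then let $\gamma\to0$. This proves the theorem with

$$\omega(R)=4\inf_{0<\varepsilon\le1/2}\Big\{\xi(\varepsilon)+\frac1{\varepsilon R}\Big\}.$$

Lemma 4(c) gives both claims about $\omega$. □

## 5. BIASES OF BOTH SIGNS

When the prior has biases of both signs, a threshold diffusion can confine the influence of the labels.

*Theorem 3.* **Lower Bound.** There are bounded-degree networks of diverging girth, with $N$ core nodes, $N$ leaves, couplings in $\{1,4\}$ and biases in $\{-2,4\}$, with the following property. Suppose the only observations are at most $N/20$ labels, chosen by any rule, adaptive or not. For every $R\ge1$, LBP misclassifies at least $0.86N$ core nodes in expectation. The constant classifier $+1$ misclassifies at most $0.04N$ of them in expectation.

PROOF. For the core, take a $d$-regular Ramanujan graph with $d=230$ and diverging girth [14]. Its second largest adjacency eigenvalue is at most $2\sqrt{d-1}$. Give its edges coupling 1 and its nodes bias $-2$. Attach to each core node a leaf with coupling 4 and bias 4.

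Summing out the leaves gives each core node the bias $-2+\frac12\log\cosh8>1.6$. By Griffiths' inequality, each core label is $+1$ with probability at least $0.96$.

Suppose $k\le N/20$ core nodes are queried. Starting from them, repeatedly activate a core node that has at least $d/4$ active core neighbors. If $k=0$, nothing is activated. If $k\ge1$ and the active set reached size $2k$, it would span at least $kd/4=57.5k$ edges. The eigenvalue bound allows at most

$$k\big(2dk/N+2\sqrt{d-1}\big)<54k$$

edges. Thus at least $0.9N$ core nodes stay inactive.

We claim that in every round, each inactive node sends its core neighbors messages of at most $-0.9$. In round 1 the message is $\operatorname{artanh}(\tanh1\cdot\tanh(-2))<-0.9$. By induction, the field used in any later message, or in the node's output, is at most

$$-2+4+d/4-0.9(3d/4-1)<-2.$$

This proves the claim and shows that LBP predicts $-1$ at every inactive node. The expected number of errors is at least $0.9N-0.04N$. □

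## 6. RELATED WORK

Markov random fields observed through independent noise go back to image restoration [6] and remain a standard model for node classification [10]. The idea of studying LBP as a non-progressive diffusion is due to Yang et al. [21]. Our diffusion has real-valued states and differs from their threshold process.

Classical guarantees for LBP rely on uniqueness or contraction [16, 19], which need weak couplings or strong local evidence. At all temperatures, Dembo and Montanari [3] proved LBP correct on locally tree-like ferromagnets with positive fields, and Koehler [13] proved convergence to the Bethe optimum for nonnegative fields. These results do not apply to a posterior with evidence for both classes. With fields of both signs, approximating the partition function is #BIS-hard in general [7], and Can and van der Hofstad [2] describe the tree-like case as largely unexplored.

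The description of the prior as a mixture of two phases is due to Montanari, Mossel and Sly [15] for regular graphs. Basak and Dembo [1] extended it to general tree limits under a continuity assumption. Section 4.2 follows their strategy of comparing edge correlations through the free energy, and Lemma 4 supplies the continuity we need. The symmetry of linearized LBP used in its proof also underlies the work of Watanabe and Fukumizu [20].

The closest optimality results concern the two-community stochastic block model [11, 17, 22]; see also [23] for phase transitions in the number of labels. There the network is random, and labels near a node follow the free measure on a tree, which is the measure that LBP assumes. Here the network is any sequence satisfying (C2) and (C3), and the true local measure can differ from the assumed one. Theorem 2 bridges this difference. El Alaoui and Montanari [4] proved optimality of local algorithms for estimation problems on amenable graphs, whereas our class includes expanders.

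## 7. CONCLUSION

Under conditions (C1)–(C3), any fixed positive amount of side information per node makes LBP Bayes-optimal at every temperature. An active learner in this setting can spend an arbitrarily small fraction of the nodes on random queries and choose the rest of its batch purely for information. With prior biases of both signs, LBP can fail under every choice of a small constant fraction of labels.

Our guarantee concerns binary labels, known parameters, non-adaptive batches and the average node. It applies to a number of rounds fixed before $n\to\infty$. We do not prove that LBP converges when run indefinitely on a fixed network.

## APPENDIX

**Proof of Lemma 4.**

PROOF. Put $h_{u\to v}=\operatorname{artanh}t_{u\to v}$ and $a_{z\to u}=\operatorname{artanh}(\theta_{zu}t_{z\to u})$. Equation (2) reads

$$h_{u\to v}=b_u+\varepsilon+\sum_{z\ne v}a_{z\to u}.$$

In the coordinates $\log t$, the Jacobian of its right side acts on a function $g$ of directed edges by

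$$(Pg)_{u\to v}=\sum_{z\in NB(u)\setminus v}\frac{\sinh2a_{z\to u}}{\sinh2h_{u\to v}}\,g_{z\to u}.$$

Since $\sinh$ is superadditive, each row sum is at most $\sinh(2h-2\varepsilon)/\sinh2h\le e^{-2\varepsilon}$. The update is thus a contraction on the cube where $\log\tanh\varepsilon\le\log t\le0$. This gives existence and uniqueness, and the implicit function theorem gives smoothness.

*Part (a).* We have $\partial_\beta\log t=P(\partial_\beta\log t+\partial_\beta\log\theta)$ and $0\le\partial_\beta\log\theta\le1/\beta\le2$. Therefore $0\le\partial_\beta\log t\le2/(e^{2\varepsilon}-1)\le1/\varepsilon$, which proves (a).

*Part (b).* Let $\rho=\varepsilon\,\partial_\varepsilon\log t$. Differentiation gives

$$\rho-P\rho=\frac{2\varepsilon}{\sinh2h}.\tag{4}$$

Superadditivity gives $P\mathbf 1+2\varepsilon/\sinh2h\le1$, so $0\le\rho\le1$. In particular, the solution increases with $\varepsilon$.

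For $e=uv$, define $w_e=\theta_ep_e/(1+\theta_ep_e)^2$. The total field $H_u=h_{u\to v}+a_{v\to u}$ does not depend on $v$, and

$$w_{uv}=\frac{\sinh2a_{v\to u}\,\sinh2h_{u\to v}}{4\cosh^2H_u}.$$

Hence $w_{uv}\sinh2a_{z\to u}/\sinh2h_{u\to v}$ is symmetric in $v$ and $z$. For every $g$, summing over directed edges therefore gives

$$\sum_{u\to v}w_{uv}\,\rho_{v\to u}\,(g-Pg)_{u\to v}=\sum_{u\to v}w_{uv}\,g_{v\to u}\,(\rho-P\rho)_{u\to v}.\tag{5}$$

Take $g=1+\varphi(h)$, where $\varphi(h)=2h/\sinh2h$. We have $g\le2$ and $w_{uv}\le t_{u\to v}\le\frac12\sinh2h_{u\to v}$. By (4), the right side of (5) is at most $4\varepsilon|E|$.

To bound the left side, fix $u\to v$. Abbreviate $h=h_{u\to v}$, $a_z=a_{z\to u}$ and $h_z=h_{z\to u}$. Let $S(a)=\sinh2a-2a$, which is superadditive. Since $h\ge\sum_za_z$,

$$\sinh2h\cdot(g-Pg)_{u\to v}\ge\Big[S(h)-\sum_zS(a_z)\Big]+\sum_z\big[2a_z-\varphi(h_z)\sinh2a_z\big].$$

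Here $a_z\le K$ and $h_z\ge a_z/\theta_*$, and $\varphi$ is strictly decreasing. The ratio

$$\frac{2a-\varphi(a/\theta_*)\sinh2a}{S(a)}$$

is positive and continuous on $(0,K]$, and tends to $\theta_*^{-2}-1>0$ at zero. It is thus at least some $c_1(K)\in(0,1]$. The first bracket is nonnegative, so

$$(g-Pg)_{u\to v}\ge c_1\frac{S(h)}{\sinh2h}\ge c_2\tanh^2h\ge c_2w_{uv}^2$$

for some $c_2(K)>0$.

Now (5) gives $\sum w^3\rho\le C\varepsilon|E|$. Hölder's inequality and $\rho\le1$ give $\sum w\rho\le C\varepsilon^{1/3}|E|$. By (C1), $p_e\le Cw_e$, so

$$\varepsilon\,\partial_\varepsilon\sum_ep_e=\sum_{uv\in E}p_{uv}(\rho_{u\to v}+\rho_{v\to u})\le C\varepsilon^{1/3}n.$$

Integrating in $\varepsilon$ proves (b).

*Part (c).* Take $\beta=1$. Let $D_{z\to u}=t_{z\to u}(\varepsilon)-t_{z\to u}(0)$ and $\delta_e=p_e(1,\varepsilon)-p_e(1,0)$. Then $\delta_{zu}\ge t_{u\to z}(\varepsilon)D_{z\to u}$.

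Among the neighbors on the right side of (2), let $z^*$ maximize $\theta_{zu}t_{z\to u}(\varepsilon)$. For every other such neighbor $z$,

$$t_{u\to z}(\varepsilon)\ge\theta_{z^*u}t_{z^*\to u}(\varepsilon)\ge\theta_{zu}D_{z\to u},$$

and hence $\theta_{zu}D_{z\to u}\le\sqrt{\delta_{zu}}$. The Lipschitz property of $\oplus$ gives

$$D_{u\to v}\le\varepsilon+\theta_*D_{z^*\to u}+\Lambda_u,\qquad\Lambda_u=\sum_{e\ni u}\sqrt{\delta_e},$$

where the middle term is absent if there is no such neighbor. The same bound holds for $L_u(\varepsilon)-L_u(0)$, with $z^*$ chosen among all neighbors. Iterating $\ell$ times,

$$L_v(\varepsilon)-L_v(0)\le\theta_*^\ell+\ell\varepsilon+\ell\max_{u\in B_\ell(v)}\Lambda_u.$$

By (b) and the Cauchy–Schwarz inequality, $\sum_u\Lambda_u\le C\varepsilon^{1/6}n$. Thus at most $C\varepsilon^{1/12}n$ nodes have $\Lambda_u>\varepsilon^{1/12}$. Since $L_v(\varepsilon)-L_v(0)\le1$ at every node, property (N) gives $\limsup_{\varepsilon\to0}\xi(\varepsilon)\le\theta_*^\ell$ for every $\ell$. Hence $\xi(\varepsilon)\to0$.

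For degrees at most $\Delta$, the same count gives

$$\xi(\varepsilon)\le\theta_*^\ell+\big(2\ell+C(\Delta+1)^\ell\big)\varepsilon^{1/12}.$$

Taking $\ell$ to be a small multiple of $\log(1/\varepsilon)$, rounded up, proves the polynomial bound. □
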